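# How Many Groups Must a Fairness Audit Keep Apart? Merging Unobserved Protected Classes Under Data Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When protected class is missing from decision records, an auditor can combine those records with an auxiliary dataset through shared proxy variables. The two datasets prove a rule unfair if every joint distribution consistent with them violates parity. Such audits usually merge the protected classes into a few groups. We ask how much evidence this destroys when the auditor may try every possible merger. The answer depends on the number $d$ of independent equalities that the fairness criterion imposes on each class. If $d=1$, as for equal opportunity, two groups lose nothing. If $d\ge2$, as for equalized odds, no fixed number of groups suffices: the largest provable violation that disappears under every merger into $k$ groups has order exactly $k^{-1/d}$. For demographic parity of a $J$-level decision this rate holds with absolute constants. Moreover, the data can prove nearly maximal dependence on class while every merger into exponentially many groups is consistent with exact independence. Finally, replacing the partial identification set of true positive rate disparities by its convex hull can conceal a nearly maximal disparity, and it turns a minimum cut problem into an NP-hard one.

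## 1. Introduction

Lenders, insurers and health systems must account for how their decision rules treat protected groups, often without any record of who belongs to which group. Kallus, Mao and Zhou (2022), henceforth KMZ, modeled this as a data combination problem. One dataset links outcomes to proxies such as surname and location. Another links the same proxies to protected class. Together they determine a set of possible disparities, and they prove a rule unfair when that set excludes parity.

Every such audit begins with a choice of groups. Detailed race, national origin and their intersections have many levels, and auditors merge them. The closed-form bounds and confidence intervals of KMZ are for two groups, and their case studies apply them by comparing one race with all the others. A merger that reveals nothing may simply be badly chosen. We therefore let the auditor try all mergers, and ask:

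> ***If the data prove a rule unfair across many classes, must they still prove it for some grouping into a few?***

When class is observed, the answer is yes. Some class differs from the population, and comparing it with the rest exposes the disparity. When class is unobserved, each grouping might be explained away by a different joint distribution, although no single distribution explains them all. We determine when this happens and how large the concealed disparity can be.

**Practical implications.** For equal opportunity, the binary formulas of KMZ are a complete test, provided they are applied to every pooled set of classes. One minimum cut performs that search. For equalized odds, or for a decision with three or more levels, merging even two classes can erase all the evidence. Such audits should use the finest classes that the auxiliary data support.

### 1.1. Contributions

**Dichotomy.** Two groups always suffice for criteria of dimension one (Proposition 1). For every other criterion and every $K\ge3$, there are data on $K$ classes that prove unfairness but cease to do so when any two classes are merged (Theorem 1(i)).

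**Sharp rate.** For every criterion of dimension $d\ge2$, the number of groups needed in the worst case to expose a provable violation of size $\epsilon$ has order $\epsilon^{-d}$ (Theorem 1(ii)–(iii)).

**Decisions with many levels.** For demographic parity we obtain constants that do not depend on the number of levels. We also show that the concealed violation can approach its largest possible value (Theorem 2).

**Convex hulls.** The convex relaxation that KMZ use for many classes can miss a true positive rate gap arbitrarily close to one. Deciding whether it contains parity is NP-hard (Proposition 2).

## 2. Problem Setup

There are three variables.

- **Outcome, $O\in\mathcal O$.** The set $\mathcal O$ is finite, and $O$ has a law $\nu$ with full support. Typically $O$ is a decision $\hat Y$, or a pair $(\hat Y,Y)$ of decision and true outcome.
- **Protected class, $A\in\mathcal A$.** There are $K$ classes, each with positive probability.
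- **Proxy, $Z$.** This is arbitrary, although it takes finitely many values in all our constructions.

The *data* are the two laws $\mathbb P(O,Z)$ and $\mathbb P(A,Z)$, which have the same $Z$-marginal. A *completion* is a law of $(A,O,Z)$ with these marginals. Following KMZ, we write $\mathcal P_D$ for the set of completions. We work at the population level and impose no further assumptions.

### 2.1. Fairness criteria

A *criterion* is a nonzero function $\psi:\mathcal O\to\mathbb R^q$ with mean zero under $\nu$. For a completion $\mathbb P'$, let

$$b_\alpha(\mathbb P')=\mathbb E'[\psi(O)\,\mathbb I(A=\alpha)].$$

The completion satisfies the criterion if $b_\alpha=0$ for all $\alpha$. The *dimension* $d$ of the criterion is the dimension of the span of its values. With $\mu_y=\mathbb P(\hat Y=1\mid Y=y)$, the main examples are the following.

| Criterion | $\psi$ | $d$ |
|---|---|---|
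| Demographic parity, binary decision | $\hat Y-\mathbb E\hat Y$ | $1$ |
| Equal opportunity | $Y(\hat Y-\mu_1)$ | $1$ |
| Equalized odds | $\big(Y(\hat Y-\mu_1),\,(1-Y)(\hat Y-\mu_0)\big)$ | $2$ |
| Demographic parity, $J$ levels | $\tfrac12\big(\mathbb I(O=o)-\nu(o)\big)_{o\in\mathcal O}$ | $J-1$ |

Equal opportunity says that all true positive rate disparities vanish. Equalized odds says that all true negative rate disparities vanish as well (Hardt et al. 2016). Exchanging $Y$ and $\hat Y$ gives the criteria for predictive values.

The *certified violation* is

$$\mathcal V=\min_{\mathbb P'\in\mathcal P_D}\ \sum_{\alpha}\|b_\alpha(\mathbb P')\|_1 .$$

The data refute the criterion exactly when $\mathcal V>0$. For finite $Z$, computing $\mathcal V$ is a linear program. In the last row of the table, the sum is the total variation distance between the law of $(A,O)$ and the product of its marginals.

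### 2.2. Mergers

A *$k$-merger* is a map $\sigma:\mathcal A\to\{1,\dots,k\}$, not necessarily onto. Its nonempty fibers are its *groups*. Let $\mathcal V_\sigma$ be the certified violation when $A$ is replaced by $\sigma(A)$. The merger *passes* if $\mathcal V_\sigma=0$. In that case a fair distribution generates the merged data, so no valid test of fairness across these groups has power above its level, at any sample size.

For fixed $\nu$ and $\psi$, our object of study is

$$\kappa(k)=\sup\{\mathcal V:\ \text{every $k$-merger passes}\}.$$

The supremum is over all data with outcome law $\nu$ and any number of classes. Comparisons of $k-1$ disjoint groups are covered too, since the omitted classes can form a $k$th group.

## 3. Related Literature

*Proxy methods.* Chen et al. (2019) analyze the bias of disparity estimates based on imputed race. McCartan et al. (2025) obtain point identification from an exclusion restriction on surnames. We work in the model of KMZ, without such restrictions.

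*Algorithmic fairness.* Parity for a prescribed family of coarse groups can hide disparities among their intersections (Kearns et al. 2018, Molina and Loiseau 2022). That occurs with observed classes, and a well-chosen binary comparison detects it. The concealment studied here survives every choice of groups and requires unobserved classes.

*Partial identification and data combination.* Cross and Manski (2002) and Molinari and Peski (2006) describe the possible class means of a scalar outcome through orderings of the classes. Proposition 1 is a short consequence of that structure and the greedy argument of Edmonds (1970), and we claim little novelty for it. Chan and Ma (2025) give finer results on fair allocations under such submodular constraints.

The closest work on many classes is that of Fan et al. (2025). They characterize identified sets through conditional optimal transport and apply this to the disparities of KMZ. Lemma 1 is an instance of that duality. Ferree (2004) studies errors of model-based ecological inference caused by collapsing tables. We know of no earlier bounds on what is lost under the best merger.

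*Mathematical tools.* Averages of transportation polytopes are governed by secondary polytopes (Billera and Sturmfels 1992). These can have facets that do not come from splits into two parts (Herrmann 2011), which is a qualitative precursor of Theorem 1(i). Our proof of that part uses rigidity under parallel redrawing (Whiteley 1996). The quantitative bound combines a standard quantization estimate (Graf and Luschgy 2000) with a stability argument for additive functions, in the tradition of Hyers (1941) and Blum et al. (1993).

## 4. Closed-Form Audits for Criteria of Dimension One

We first express the effect of merging in dual form. For $\lambda=(\lambda_\alpha)_{\alpha\in\mathcal A}$ with $\lambda_\alpha\in\mathbb R^q$, let

$$V(\lambda)=\min_{\mathbb P'\in\mathcal P_D}\sum_\alpha\lambda_\alpha^\top b_\alpha(\mathbb P').$$

**Lemma 1.** *For every criterion and every merger,*

$$\mathcal V_\sigma=\max\{V(\lambda):\ \|\lambda\|_\infty\le1,\ \lambda\text{ is constant on each group}\}.$$

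*In particular, $\mathcal V_\sigma\le\mathcal V=\max_{\|\lambda\|_\infty\le1}V(\lambda)$. The merger passes if and only if $V(\lambda)\le0$ for every $\lambda$ that is constant on each group.*

*Proof.* Every completion of the merged data extends to one of the original data: draw $A$ from its known law given $(\sigma(A),Z)$, conditionally independently of $O$. Hence $\mathcal V_\sigma$ is the minimum over $\mathcal P_D$ of $\sum_S\|\sum_{\alpha\in S}b_\alpha\|_1$, where $S$ ranges over the groups.

The feasible conditional probabilities $\mathbb P'(A=\alpha,O=o\mid Z)$ form a bounded closed convex subset of $L^2$, which is weakly compact. So the feasible vectors $b$ form a compact convex set. Write each norm as a maximum and apply the minimax theorem. ∎

If $d=1$, we may take $\psi$ to be scalar, with distinct values $\psi_1<\dots<\psi_r$. Put $F_j(z)=\mathbb P(\psi(O)\le\psi_j\mid Z=z)$ and $\eta_S(z)=\mathbb P(A\in S\mid Z=z)$. Define

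$$L(S)=\psi_1\mathbb P(A\in S)+\sum_{j<r}(\psi_{j+1}-\psi_j)\,\mathbb E\big(\eta_S(Z)-F_j(Z)\big)^+ .$$

**Proposition 1.** *If $d=1$, then $\mathcal V=2\max_{S\subseteq\mathcal A}L(S)$, and some $2$-merger has $\mathcal V_\sigma=\mathcal V$. For finite $Z$, such a merger is found by one minimum cut.*

*Proof.* Write $b(S)=\sum_{\alpha\in S}b_\alpha$. The Fréchet–Hoeffding inequality gives $b(S)\ge L(S)$ in every completion. Since $b(\mathcal A)=0$, the merger into $S$ and its complement has $\mathcal V_\sigma\ge2L(S)$.

Conversely, take $\lambda\in[-1,1]^K$. Within each proxy value, assign outcomes in increasing order of $\psi$ to classes in decreasing order of $\lambda$. This completion has $b(S_t)=L(S_t)$ for all the sets $S_t=\{\alpha:\lambda_\alpha>t\}$. Therefore

$$V(\lambda)\le\sum_\alpha\lambda_\alpha b_\alpha=\int_{-1}^1L(S_t)\,dt\le2\max_S L(S),$$

and Lemma 1 gives the first claim.

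For the second, write each positive part as $x^+=\max_{u\in\{0,1\}}ux$. Maximizing $L$ becomes the maximization of a quadratic function of $K+(r-1)|\mathcal Z|$ binary variables with nonnegative cross coefficients. This is a minimum cut problem (Picard and Ratliff 1975). ∎

For equal opportunity, let $p_{\rm TP}(Z)$ and $p_{\rm FN}(Z)$ be the conditional probabilities of a true positive and a false negative. Then

$$L(S)=(1-\mu_1)\,\mathbb E(\eta_S+p_{\rm TP}-1)^+-\mu_1\,\mathbb E\min\{\eta_S,p_{\rm FN}\}.$$

Thus the data refute equal opportunity exactly when, for some pooled group, the closed-form lower bound of KMZ on its true positive rate exceeds the overall rate.

## 5. Criteria of Higher Dimension

### 5.1. An example with three classes

Consider a population made of twelve equal parts, two for each proxy value. The data list the classes and outcomes in each row but do not link them. TP, FN, FP and TN denote the four cells of the confusion matrix.

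| Proxy value | Classes | Outcomes |
|---|---|---|
| 1 | $b,c$ | FN, FP |
| 2 | $a,c$ | TP, FP |
| 3 | $a,b$ | TP, FN |
| 4 | $a,a$ | FN, TN |
| 5 | $b,b$ | FP, TN |
| 6 | $c,c$ | TP, TN |

Each outcome occurs three times, and any one class can be given each outcome exactly once. Hence every $2$-merger is consistent with equalized odds.

Now take any completion. Let $u$ be the share of the FP in row 2 that belongs to $a$, and let $v$ be the share of the FP in row 1 that belongs to $b$. Then

$$(\mathrm{TN}_a-\mathrm{FP}_a)+(\mathrm{FP}_b-\mathrm{TN}_b)+(\mathrm{TP}_c-\mathrm{FN}_c)=(1-u)+v+(1+u-v)=2 .$$

Since $\mu_0=\mu_1=1/2$, equalized odds requires all three differences to vanish. So the data refute it, and $\mathcal V\ge1/12$.

### 5.2. The sharp rate

The same phenomenon occurs for every criterion of higher dimension and every number of classes.

**Theorem 1.** *Fix $\nu$ and a criterion of dimension $d\ge2$. There are constants $0<c\le C$, depending only on $\nu$ and $\psi$, such that the following hold.*

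*(i) For every $K\ge3$, there are data with exactly $K$ classes for which $\mathcal V>0$ and every $(K-1)$-merger passes.*

*(ii) For all data and all $k\ge2$, some $k$-merger has $\mathcal V_\sigma\ge\mathcal V-Ck^{-1/d}$.*

*(iii) For every $k\ge2$, there are data for which $\mathcal V\ge ck^{-1/d}$ and every $k$-merger passes.*

*Consequently, $ck^{-1/d}\le\kappa(k)\le Ck^{-1/d}$.*

For equalized odds, the order of the number of groups needed to expose a certified violation of size $\epsilon$ is therefore $\epsilon^{-2}$. For either of its two component conditions alone, two groups suffice.

Part (ii) follows by rounding an optimal $\lambda$. The substance is part (iii), which requires every $\lambda$ with at most $k$ values to certify nothing at all. The proof is in Appendix A.2.

### 5.3. Decisions with many levels

Credit tiers and risk scores have many levels, so the dependence on dimension matters. For demographic parity with $J$ levels, let $\kappa_J(k)$ be the supremum of $\kappa(k)$ over $\nu$. It is at most one, because the violation is a total variation distance. Proposition 1 gives $\kappa_2(k)=0$ for $k\ge2$.

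**Theorem 2.** *(i) For all $J\ge3$ and $k\ge2$,*

$$10^{-4}\,k^{-1/(J-1)}\le\kappa_J(k)\le4\,k^{-1/(J-1)} .$$

*(ii) For every $\epsilon>0$ there are $c>0$ and $J_0$ with the following property. For every $J\ge J_0$, there are data with uniform $\nu$ for which $\mathcal V\ge1-\epsilon$ and every merger into at most $e^{cJ}$ groups passes.*

By part (i), the concealed violation tends to zero exactly when $(\log k)/J\to\infty$. By part (ii), it tends to one when $(\log k)/J\to0$. The proofs are in Appendices A.1 and A.3.

### 5.4. The construction

Theorem 1(i), Theorem 1(iii) and the lower bound in Theorem 2(i) share one construction. Most of the population is arranged so that essentially only one linear statistic of the class-by-outcome table is identified. That statistic weights all classes differently, so merging destroys it. A small remainder of the population moves the statistic away from its value under parity.

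We describe the construction for demographic parity with outcomes $0,1,\dots,d$, where $d\ge2$. Here it is convenient to use

$$W(\lambda)=2V(\lambda)=\min_{\mathbb P'\in\mathcal P_D}\mathbb E'\lambda_A(O)-\mathbb E_\otimes\lambda_A(O),$$

where $\mathbb E_\otimes$ refers to the product of the laws of $A$ and $O$. By Lemma 1, $\mathcal V$ is the maximum of $W$ over all $\lambda$ with entries in $[0,1]$. Adding a function of class alone to $\lambda$ does not change $W$, so we may normalize $\lambda_\alpha(0)=0$.

Classes are vectors $\theta\in\{0,\dots,n\}^d$, and we set $\theta_0=0$. Fix $\tau\in(0,1)$ and two laws $M$ and $U$ on such vectors. Put $\xi_j=(\theta_j-\mathbb E_U\theta_j)/n$, and assume that $|\xi_j|\le1/2$ on the support of $U$. In this construction, $(j,l)$ denotes a uniformly random ordered pair of distinct elements of $\{1,\dots,d\}$, and expectations also average over this pair.

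The population has two parts, with disjoint sets of proxy values.

- **Ambiguous part, probability $1-\tau$.** Draw $A=\theta$ from $M$. Independently draw a pair $(o,o')$, equal to $(j,0)$ or $(j,l)$ with probability $1/2$ each. The proxy is $Z=(o,o',\theta_o-\theta_{o'})$. Given $Z$, the outcome is uniform on $\{o,o'\}$.
- **Revealed part, probability $\tau$.** Draw $A=\theta$ from $U$, and let the proxy reveal $\theta$. Each outcome $o\ge1$ has conditional probability $3/(4d)+\xi_o/(2d)$. Outcome $0$ has the remaining probability, which is nonnegative.

Both parts have the outcome law $\nu^\circ$, where $\nu^\circ(0)=1/4$ and $\nu^\circ(o)=3/(4d)$ for $o\ge1$.

**Lemma 2.** *For these data and normalized $\lambda$,*

$$W(\lambda)=\tau R(\lambda)-\frac{1-\tau}{2}D(\lambda),$$

*where*

$$R(\lambda)=\tfrac12\mathbb E_U[\lambda_\theta(j)\,\xi_j],\qquad D(\lambda)=\min_f\mathbb E\big|\lambda_\theta(o)-\lambda_\theta(o')-f(Z)\big| ,$$

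*and the last expectation is over the ambiguous part. Moreover, $\mathcal V\ge\tfrac\tau2\,\mathbb E_U\xi_j^2$.*

*Proof.* The revealed part has only one completion, and it contributes $\tau R(\lambda)$.

In the ambiguous part, let $X=\lambda_\theta(o)-\lambda_\theta(o')$. Let $T=1$ if $O=o$ and $T=-1$ otherwise. Then

$$\lambda_\theta(O)=\tfrac12\big(\lambda_\theta(o)+\lambda_\theta(o')\big)+\tfrac12XT .$$

The first term has the same mean as $\lambda_\theta(O)$ under $M\otimes\nu^\circ$, because $(o,o')$ is independent of $\theta$. A completion may couple $T$ with $\theta$ in any way such that $\mathbb E[T\mid Z]=0$. Hence $\mathbb E[XT]=\mathbb E[(X-f(Z))T]\ge-\mathbb E|X-f(Z)|$ for every $f$. Equality holds when $f$ is a conditional median and $T=1$ on the lower conditional half of $X$, with ties split at random. This proves the identity.

Finally, $\lambda_\theta(o)=\theta_o/n$ has entries in $[0,1]$. It has $D(\lambda)=0$ and $R(\lambda)=\frac12\mathbb E_U\xi_j^2$. ∎

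By Lemmas 1 and 2, a merger passes whenever $D$ is large enough relative to $R$ for all $\lambda$ that are constant on its groups. The proofs choose $M$ so that this holds for all the relevant mergers at once.

## 6. Comparison with the Convex Hull

For many classes, KMZ study the set $\Delta_{\rm TPRD}$ of vectors $(r_a-r_b)_{b\ne a}$ attained by completions. Here $r_\alpha$ is the true positive rate of class $\alpha$, and $a$ is a reference class. The set need not be convex, and they approximate it by its convex hull. Proposition 1 decides whether $0\in\Delta_{\rm TPRD}$ by one minimum cut. The corresponding question for the hull is both less informative and harder.

**Proposition 2.** *Both statements hold for data in which every completion has $\mathbb P'(A=\alpha,Y=1)>0$ for all $\alpha$.*

*(i) For every $\epsilon>0$, there are data with four classes and two proxy values such that every completion has $\max_{\alpha,\beta}(r_\alpha-r_\beta)\ge1-\epsilon$. Yet zero belongs to every pairwise and every one-versus-rest identification interval, and to the interior of $\operatorname{Conv}(\Delta_{\rm TPRD})$.*

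*(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides whether $0\in\operatorname{Conv}(\Delta_{\rm TPRD})$ for finite rational data, with $K$ part of the input.*

The proof is in Appendix A.4. Part (i) also shows why Proposition 1 must search over pooled groups and not only over single classes.

## 7. Conclusion

With observed classes, any violation of parity is visible in some two-group comparison. Under data combination this remains true exactly for criteria of dimension one. In dimension $d\ge2$, the violation that escapes all audits with $k$ groups has worst-case order $k^{-1/d}$. For decisions with many levels it can be nearly maximal.

These results concern identification in the worst case. We have not optimized the constants or measured the loss on real data. Finer classes also bring more sampling error, and balancing that error against the loss from merging is a natural next question.

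## Appendix A. Omitted Proofs

Logarithms are natural.

### A.1. Proof of Theorem 2(i)

Let $d=J-1$ and label the outcomes $0,\dots,d$.

**Step I: the upper bound.** Suppose that every $k$-merger passes. Take $\lambda$ with entries in $[0,1]$ and $W(\lambda)=\mathcal V$. After normalization, each $\lambda_\alpha$ lies in $[-1,1]^d$. Cut this cube into $N^d$ equal subcubes, where $N=\lfloor k^{1/d}\rfloor\ge k^{1/d}/2$. Move each $\lambda_\alpha$ to the center of its subcube to obtain $\lambda'$.

Since $\lambda'$ takes at most $k$ values, Lemma 1 gives $W(\lambda')\le0$. Each entry moved by at most $1/N$, so $\mathcal V\le2/N\le4k^{-1/d}$.

**Step II: the data for the lower bound.** Let $n$ be the smallest odd integer with $n\ge e^2k^{1/d}$. Then $9\le n\le10k^{1/d}$. Let $I=\{0,\dots,n-1\}$, and for $i\in I$ write $i'=2i\bmod n$. Because $n$ is odd, $i\mapsto i'$ is a permutation of $I$.

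Let $U$ be uniform on $I^d$. To sample from a second law $U'$, draw $i$ uniformly from $I$. Then draw the coordinates of $\theta$ independently and uniformly from the list $(0,n,i,i')$. Use the construction of Section 5.4 with

$$M=\tfrac12(U+U'),\qquad \tau=\frac1{40n}.$$

Lemma 2 gives

$$\mathcal V\ge\tau\,\frac{n^2-1}{24n^2}\ge\frac{\tau}{25}\ge10^{-4}k^{-1/d}.$$

It remains to show that every $k$-merger passes.

**Step III: stability.** We claim that for every normalized $\lambda$ there are $a\in\mathbb R^d$ and $s\in\mathbb R$ such that

$$\mathcal E:=\mathbb E_U\big|\lambda_\theta(j)-a_j-s\theta_j/n\big|\le260\,D(\lambda).\tag{1}$$

Write $D=D(\lambda)$. A minimizer in the definition of $D$ consists of functions $f_j$ and $h_{jl}$. Their errors

$$\varepsilon_j=|\lambda_\theta(j)-f_j(\theta_j)|,\qquad \varepsilon_{jl}=|\lambda_\theta(j)-\lambda_\theta(l)-h_{jl}(\theta_j-\theta_l)|$$

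satisfy

$$\mathbb E_U[\varepsilon_j+\varepsilon_{jl}]+\mathbb E_{U'}[\varepsilon_j+\varepsilon_{jl}]=4D.\tag{2}$$

Set $a_j=f_j(0)$ and $s=d^{-1}\sum_j(f_j(n)-f_j(0))$. Subtract $a_j+s\theta_j/n$ from $\lambda_\theta(j)$, subtract $a_j+sx/n$ from $f_j(x)$, and subtract $a_j-a_l+sx/n$ from $h_{jl}(x)$. The errors do not change. We may therefore assume that $f_j(0)=0$ and $\sum_jf_j(n)=0$, and we must bound $\mathbb E_U|\lambda_\theta(j)|$.

Let $\|\cdot\|$ denote mean absolute value over $(i,j,l)$, with $i$ uniform on $I$. For symbols $x,y$ in the list $(0,n,i,i')$, put

$$\Gamma(x,y)=\|f_j(x)-f_l(y)-h_{jl}(x-y)\|.$$

At $(x,y)=(\theta_j,\theta_l)$, the expression inside has absolute value at most $\varepsilon_j+\varepsilon_l+\varepsilon_{jl}$. By (2), the mean of this bound under $U'$ is at most $8D$. The sixteen pairs of symbols are equally likely under $U'$, so

$$\sum_{x,y}\Gamma(x,y)\le128D.\tag{3}$$

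Comparing the pairs $(i,i)$ and $(n,n)$ with $(0,0)$ gives

$$\|f_j(i)-f_l(i)\|\le\Gamma(i,i)+\Gamma(0,0),$$

$$\|f_l(n)\|\le\|f_l(n)-f_j(n)\|\le\Gamma(n,n)+\Gamma(0,0).$$

In the second line we used that the average of $f_l(n)-f_j(n)$ over $j\ne l$ equals $\frac d{d-1}f_l(n)$.

Next let $c_i=2i-i'\in\{0,n\}$. Since $i-c_i=i'-i$, the pairs $(i,c_i)$ and $(i',i)$ involve the same value of $h_{jl}$. Thus

$$\|f_j(i)-f_l(c_i)-f_j(i')+f_l(i)\|\le\Gamma(i,0)+\Gamma(i,n)+\Gamma(i',i).$$

We also have $\|f_l(c_i)\|\le\|f_l(n)\|$. Adding the last three displays and using (3) yields

$$\|2f_j(i)-f_j(i')\|\le256D .$$

Since $i\mapsto i'$ is a permutation, $\|f_j(i')\|=\|f_j(i)\|$. The triangle inequality now gives $\|f_j(i)\|\le256D$. Together with $\mathbb E_U\varepsilon_j\le4D$, this proves (1).

**Step IV: few values force a small slope.** Suppose that the vector $\lambda_\theta$ takes at most $k$ values. We claim that $|s|\le n\mathcal E$. Assume $s\ne0$ and put $Q(\theta)=n(\lambda_\theta-a)/s$, which also takes at most $k$ values.

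For every real $t$,

$$\sum_{x\in\mathbb Z}e^{-|x-t|}\le\frac{1+e^{-1}}{1-e^{-1}}<e.$$

Summing over the values of $Q$ gives

$$\mathbb E_U\,e^{-\|\theta-Q(\theta)\|_1}\le k\,(e/n)^d\le e^{-d}.$$

By Jensen's inequality, $\mathbb E_U\|\theta-Q(\theta)\|_1\ge d$. Therefore

$$\mathcal E=\frac{|s|}{nd}\,\mathbb E_U\|\theta-Q(\theta)\|_1\ge\frac{|s|}n .$$

**Step V: all mergers pass.** Let $\lambda$ be constant on the groups of a $k$-merger. Normalization preserves this property. We have $\mathbb E_U\xi_j=0$ for each $j$, $\mathbb E_U\xi_j^2\le1/12$ and $|\xi_j|\le1/2$. Using Step IV, (1) and $n\ge9$,

$$R(\lambda)\le\frac{|s|}{24}+\frac{\mathcal E}4\le\frac{n+6}{24}\cdot260\,D\le19nD .$$

Lemma 2 gives $W(\lambda)\le\big(\tfrac{19}{40}-\tfrac{1-\tau}2\big)D\le0$. By Lemma 1, the merger passes. ∎

### A.2. Proof of Theorem 1

**Step I: part (ii).** Take $\lambda$ with $\|\lambda\|_\infty\le1$ and $V(\lambda)=\mathcal V$. The orthogonal projections of the $\lambda_\alpha$ onto the span of $\psi(\mathcal O)$ lie in a $d$-dimensional cube of side $2\sqrt q$. Cut it into $N^d$ equal subcubes, where $N=\lfloor k^{1/d}\rfloor$, and group the classes by subcube. Define $\lambda'$ by giving every class the vector of one representative of its group.

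Each $b_\alpha$ lies in the span, and $\sum_\alpha\|b_\alpha\|_2\le\mathbb E\|\psi(O)\|_2$. By Lemma 1,

$$\mathcal V_\sigma\ge V(\lambda')\ge\mathcal V-\frac{2\sqrt{qd}}{N}\,\mathbb E\|\psi(O)\|_2 .$$

**Step II: reduction to demographic parity.** Since $\psi$ has mean zero, the affine hull of its values equals their span. So for any $J\le d+1$ there is a set $B$ of $J$ outcomes with affinely independent values of $\psi$.

Take any data with outcomes in $B$, outcome law $\nu^\circ$ and class law $p$. Put $\omega=\min_{o\in B}\nu(o)$ and write $\nu=\omega\nu^\circ+(1-\omega)\nu'$, where $\nu'$ is a probability law. Define new data as follows. With probability $\omega$, use the given data. Otherwise draw $A\sim p$ and $O\sim\nu'$ independently, and use new proxy values that reveal $A$.

The new data have outcome law $\nu$. Their completions correspond to the completions $\mathbb P'$ of the given data, and

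$$b_\alpha=\omega\sum_{o\in B}\big(\mathbb P'(A=\alpha,O=o)-p(\alpha)\nu^\circ(o)\big)\psi(o).$$

Thus a merger that passes for demographic parity in the given data passes for $\psi$ in the new data. By affine independence, $x\mapsto\sum_{o\in B}x_o\psi(o)$ is injective on vectors with sum zero. Hence the new certified violation is at least a positive constant times the old one, and the constant depends only on $\nu$, $\psi$ and $B$.

Taking $J=d+1$ and the data of Appendix A.1 proves part (iii). It now suffices to prove part (i) for demographic parity with three outcomes.

**Step III: part (i).** Use the construction of Section 5.4 with three outcomes and $n=K$. Let $M=U$ be uniform on the $K$ points

$$\theta^{(t)}=(\lceil t/2\rceil,\lfloor t/2\rfloor),\qquad t=0,\dots,K-1.$$

Lemma 2 gives $\mathcal V>0$ for every $\tau>0$.

Suppose $D(\lambda)=0$. Then $\lambda_\theta(1)$ depends only on $\theta_1$, and $\lambda_\theta(2)$ depends only on $\theta_2$. Their difference depends only on $\theta_1-\theta_2$. The first two points share their second coordinate, so $\lambda_\theta=a+s\theta$ at both points for some $a\in\mathbb R^2$ and $s\in\mathbb R$. Each later point shares one coordinate with its predecessor, and shares its coordinate difference with the point before that. By induction, $\lambda_\theta=a+s\theta$ at all $K$ points.

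Fix distinct classes $\alpha,\beta$ and consider the subspace where $\lambda_\alpha=\lambda_\beta$. On this subspace, $D(\lambda)=0$ forces $s=0$, and hence $R(\lambda)=0$. Since $D$ is a seminorm and $R$ is linear, finite dimensionality gives $R\le C_{\alpha\beta}D$ there for some finite $C_{\alpha\beta}$.

Choose $\tau>0$ with $\tau\max_{\alpha\ne\beta}C_{\alpha\beta}\le(1-\tau)/2$. Every $(K-1)$-merger joins two classes, so it passes by Lemmas 1 and 2. ∎

### A.3. Proof of Theorem 2(ii)

Fix an integer $m\ge\max\{7,6/\epsilon\}$ and let $J\ge2m^2$. Put $r=\lceil J/m\rceil$ and $\rho=r/J\in[1/m,2/m]$. The classes are the $r$-element subsets of $\{1,\dots,J\}$. Let $M$ be the uniform law on classes and $\nu$ the uniform law on outcomes.

**Step I: the data.** In the main part of the population, the proxy is a list

$$Z=(\alpha_0,o_0,\alpha_1,o_1,\dots,\alpha_m,o_m).$$

Draw $o_1,\dots,o_m$ uniformly without replacement. Given these, draw $\alpha_1,\dots,\alpha_m$ independently and uniformly among the classes that contain all of them. Draw $\alpha_0\sim M$ and $o_0\sim\nu$ independently of each other and of everything else.

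Given $Z$, the class is uniform on the list $\alpha_0,\dots,\alpha_m$, and the outcome is uniform on the list $o_0,\dots,o_m$. By symmetry, their marginal laws are $M$ and $\nu$.

The main part has probability $1/(1+2/m)$. The rest of the population has a single uninformative proxy value, with class law $M$ and outcome law $\nu$.

In the main part, $O\notin A$ requires $A\notin\{\alpha_1,\dots,\alpha_m\}$ or $O\notin\{o_1,\dots,o_m\}$. This has probability at most $2/(m+1)$ in every completion. Hence every completion of the full data has $\mathbb P'(O\in A)\ge1-4/m$. Under independence this probability is $\rho$, so $\mathcal V\ge1-6/m\ge1-\epsilon$.

We also need a density bound. The tuple $(o_1,\dots,o_m)$ has density at most $2^m$ relative to $\nu^{\otimes m}$. Given this tuple, each $\alpha_i$ with $i\ge1$ has density at most

$$\prod_{u=0}^{m-1}\frac{J-u}{r-u}\le(2m)^m$$

relative to $M$. So the list $Z$ has density at most $C_m=2^m(2m)^{m^2}$ relative to $(M\otimes\nu)^{\otimes(m+1)}$.

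**Step II: few pairs are overrepresented after merging.** Fix a $k$-merger $\sigma$. Let $G_i=\sigma(\alpha_i)$ and let $p$ be its law. For $i\ge1$, the pair $(G_i,o_i)$ has density

$$w(g,o)=\rho^{-1}M\big(o\in\alpha\mid\sigma(\alpha)=g\big)$$

relative to $p\otimes\nu$.

Let $\alpha\sim M$, $G=\sigma(\alpha)$ and $X_o=\mathbb I(o\in\alpha)$. Write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. The standard estimate for binomial coefficients gives $\sum_oH(X_o)-H(\alpha)\le\log(J+1)$. By subadditivity of conditional entropy,

$$\sum_oI(G;X_o)\le\sum_oH(X_o)-H(\alpha\mid G)\le\log\big(k(J+1)\big).$$

Pinsker's inequality gives $I(G;X_o)\ge2\rho^2\,\mathbb E(w(G,o)-1)^2$. By Chebyshev's inequality, the set $B=\{(g,o):w(g,o)>1+1/m\}$ satisfies

$$(p\otimes\nu)(B)\le\gamma^2,\qquad\text{where }\gamma^2=\frac{m^4\log(k(J+1))}{2J}.$$

Choose $c>0$ and $J_0$, depending only on $m$, so that $7C_m\,m\gamma\le1/m$ whenever $J\ge J_0$ and $k\le e^{cJ}$.

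Call a group $g$ *bad* if $\nu\{o:(g,o)\in B\}>\gamma$. Call an outcome $o$ *bad* if $p\{g:(g,o)\in B\}>\gamma$. All other groups and outcomes are *good*. By Markov's inequality, the bad groups have total probability at most $\gamma$, and so do the bad outcomes.

Call $(g,o)$ *flagged* if it lies in $B$ or has a bad coordinate. Under $p\otimes\nu$, a pair is flagged with probability at most $3\gamma$. Conditional on a good group, or on a good outcome, it is flagged with probability at most $2\gamma$.

**Step III: a completion with uniformly small density.** In the main part, match $G_i$ with $o_i$ for every $i$, with one exception. If $G_0$ is good and some pair $(G_i,o_i)$ with $i\ge1$ is flagged, take the first such $i$ and exchange the partners of $G_0$ and $G_i$. Choosing one of the $m+1$ matched pairs uniformly defines a completion of the merged main part.

The resulting law of group and outcome has density $\phi=(m+1)^{-1}\sum_{i,j}\phi_{ij}$ relative to $p\otimes\nu$, where

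$$\phi_{ij}(g,o)=\frac{\Pr(G_i=g,\ o_j=o,\ \text{position $i$ is matched to position $j$})}{p(g)\nu(o)} .$$

Only $\phi_{00}$ and the terms $\phi_{ii},\phi_{i0},\phi_{0i}$ with $i\ge1$ can be nonzero. By independence, $\phi_{00}$, $\phi_{i0}$ and $\phi_{0i}$ are each at most one. We also have the following bounds, which use the density bound from Step I.

- If $(g,o)$ is not flagged, then $\phi_{ii}\le w(g,o)\le1+1/m$.
- If $(g,o)$ is flagged, position $i$ keeps its partner only if $G_0$ is bad or another pair is flagged. Hence $\phi_{ii}\le3C_m\,m\gamma$.
- If $g$ is good, then $\phi_{i0}\le2C_m\gamma$, because $(g,o_i)$ must be flagged.
- If $o$ is good, then $\phi_{0i}\le2C_m\gamma$, because $(G_i,o)$ must be flagged.
- If $g$ is bad, then $\phi_{0i}=0$.

Consider separately the cases where $g$ is bad, where $g$ is good and $o$ is bad, and where both are good. In each case,

$$\phi_{ii}+\phi_{i0}+\phi_{0i}\le1+1/m+7C_m\,m\gamma\le1+2/m .$$

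Therefore $\phi\le1+2/m$ everywhere.

**Step IV: exact independence.** At the uninformative proxy value, couple group and outcome with density

$$\frac{1+2/m-\phi}{2/m}$$

relative to $p\otimes\nu$. This function is nonnegative. It has the required marginals because $\phi$ does. The mixture of the two parts has density one, so $\sigma(A)$ is independent of $O$ and the merger passes. ∎

### A.4. Proof of Proposition 2

Masses in this proof are unnormalized.

**Part (i).** Let $m\ge4$. The first proxy value contains classes 1 and 2, each with mass $m$. Its TP, FN and TN masses are $m-1$, $2$ and $m-1$. The second proxy value contains classes 3 and 4, each with mass $m$. Its TP, FN and TN masses are $2$, $m-1$ and $m-1$. In every completion, each class has mass at least one with $Y=1$.

The pooled true positive rates of $\{1,2\}$ and $\{3,4\}$ are $(m-1)/(m+1)$ and $2/(m+1)$. So every completion has a gap of at least $(m-3)/(m+1)$, which tends to one.

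The pair $(r_1,r_2)$ can equal $(1-1/m,0)$ or $(1,1-2/m)$, or either point with its coordinates exchanged. The convex hull of these four points contains $(1/2,1/2)$ in its interior. The same points are available to $(1-r_3,1-r_4)$, and the two proxy values can be completed separately. Hence zero is interior to $\operatorname{Conv}(\Delta_{\rm TPRD})$.

Each difference $r_\alpha-r_\beta$ therefore takes both signs, and by continuity it takes the value zero. Each $r_\alpha$ takes the values $0$ and $1$, so it can equal the overall rate $1/2$. This gives the one-versus-rest claim.

**Part (ii).** Let $\chi_f$ be the fractional chromatic number of a graph with $N$ vertices. Thus $1/\chi_f$ is the largest $t$ for which some random independent set contains every vertex with probability at least $t$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\chi_f$ within a constant factor (Lund and Yannakakis 1994).

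Given a rational $t\in(0,1]$, put $\delta=t/6$. The classes are the vertices and a reference class $a$. Add an edge from $a$ to every vertex, and create the following proxy values.

- For each edge, one value with mass one of each endpoint class. Its outcomes are mass one of FN and mass one of TN.
- For each vertex $b\ne a$, one value containing only class $b$, with mass $\delta$ of TP.
- One value containing only class $a$, with mass $N/\delta$. A fraction $t$ of it is TP and the rest is FN.

In every completion, $r_a\in[t-\delta,t]$ and $r_b=\delta/(\delta+y_b)$, where $y_b$ is the FN mass of class $b$.

Suppose that $0\in\operatorname{Conv}(\Delta_{\rm TPRD})$. Then some random completion has $\mathbb Er_b=\mathbb Er_a\ge t-\delta$ for every $b$. The set $S=\{b\ne a:y_b<1/2\}$ is independent, and $r_b\le\mathbb I(b\in S)+2\delta$. Hence $\Pr(b\in S)\ge t/2$, so $\chi_f\le2/t$.

Conversely, suppose that $\chi_f\le1/t$. Let $S$ be a random independent set that contains each vertex with probability at least $t$. For any independent set, there is a completion with $y_b=0$ on that set and $y_b\ge1$ off it. Indeed, each edge has an endpoint outside the set to receive its FN, and each outside vertex can receive the FN on its edge to $a$.

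Given a vector $\zeta$, apply this to the set $S\cap\{b:\zeta_b>0\}$. If $\zeta_b>0$, then $\mathbb E(r_b-r_a)\ge0$. If $\zeta_b\le0$, then $r_b-r_a\le2\delta-t<0$. So some completion has $\sum_b\zeta_b(r_b-r_a)\ge0$. No hyperplane strictly separates zero from the compact set $\Delta_{\rm TPRD}$, and therefore $0\in\operatorname{Conv}(\Delta_{\rm TPRD})$.

Now test $t=1,1/2,\dots,1/N$. The largest accepted value satisfies $\chi_f/2\le1/t\le\lceil\chi_f\rceil\le2\chi_f$. A polynomial-time test would thus approximate $\chi_f$ within a constant factor. ∎
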